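# A Minimax-Optimal Risk Estimator for Instance-Dependent and Noisy Partial Label Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Label Learning with Augmented Classes (PLLAC) asks for a classifier that is trained on candidate label sets and also recognizes classes absent from training. For $k$ known classes, $n$ partially labeled instances and $m$ unlabeled instances, Hu et al. proved an estimation error bound of order $k/\sqrt n+k/\sqrt m$. However, that bound needs the true label confidences, a bounded loss and noise-free candidate sets. This paper removes all three requirements. We allow an arbitrary description of the annotation process, which may be instance-dependent, noisy and known only up to a finite class. We construct a risk estimator whose error is governed by a single ambiguity modulus, and we prove a lower bound with the same modulus and no logarithmic gap. The earlier bound is the case of zero modulus. Without confidences, the optimal labeled-sample term is $k^{3/2}/\sqrt n$ for uniformly generated candidate sets. It is $k^2/\sqrt n$ for noisy sets whose noise rates are an unknown function of the instance, from a class of size $e^{O(k^2)}$.

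## 1 INTRODUCTION

Exact labels are expensive, and weakly supervised learning tries to manage with cheaper annotation. In Partial Label Learning (PLL), the annotator gives a set of candidate labels [2]. For example, a volunteer listening to a bird recording may narrow it down to three species. The set tends to grow when the recording is poor, and sometimes it misses the correct species.

A deployed classifier will also meet species that were never annotated. Hu et al. [1] formulated this problem as PLLAC and derived an unbiased risk estimator from partially labeled and unlabeled data. Suppose that the loss is $\rho$-Lipschitz and bounded by $C_{\mathcal L}$, each score has Rademacher complexity at most $C_{\mathcal F}/\sqrt n$, and known classes have proportion $\theta$ at test time. Up to a numerical constant, their Theorem 1 bounds the estimation error, with probability $1-\delta$, by

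$$
\Big(k\rho C_{\mathcal F}+C_{\mathcal L}\sqrt{\log(2/\delta)}\Big)\Big(\frac{\theta}{\sqrt n}+\frac1{\sqrt m}\Big).\tag{1}
$$

This guarantee has three restrictions. First, the estimator weights the candidates by the true posterior $p(y\mid x)$, and the theorem does not cover the estimated weights used in training. Second, the cross-entropy loss used there is unbounded. Third, the weights are correct only for *proper* annotation [5], which excludes noise. Hu et al. leave instance-dependent and noisy annotation for future work.

We lift these restrictions together. The paper makes three contributions.

- (**Method**) We construct a risk estimator for any model of the annotation process. It needs neither confidences nor a bounded loss, and it applies even when no unbiased PLL loss exists.
- (**Theory**) We bound its error by an ambiguity modulus of the model (Theorem 1), recovering (1) as a special case. We show that this modulus is unavoidable, up to a universal constant, for every collection of annotation assumptions (Theorem 2).
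- (**Case studies**) We obtain sharp rates for uniform generation and for noisy annotation with unknown instance-dependent rates. We also show that errors in the confidences and in a proper mechanism enter only through their product.

Section 2 reviews earlier work, Section 3 presents the estimator and the theorems, and Section 4 evaluates them in concrete models. Proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Partial Label Learning

Early guarantees rest on a small ambiguity degree [2, 3]. Feng et al. [4] introduced the confidence-weighted loss used in [1], and Wu et al. [5] extended it to all proper mechanisms. Their bounds for this loss also use the true confidences. Instance-dependent and noisy candidate sets are studied in [6, 7].

For a known invertible corruption, van Rooyen and Williamson [8] give upper and lower bounds through two different coefficients, which need not match. Fotakis et al. [9] efficiently answer statistical queries under an unknown, noise-free coarsening that is independent of the instance. However, none of these works determines the optimal error for a general annotation model.

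### 2.2 Learning with Augmented Classes

Zhang et al. [10] and Shu et al. [11] express the risk on augmented classes as a difference of two observable expectations. We use the same identity. Our clipping of this difference is a two-sided form of the correction of Kiryo et al. [12]. These works assume exact labels for the known classes.

### 2.3 Functional Estimation

Hellinger moduli for estimating one linear functional go back to Donoho and Liu [13]; see also [14]. Our estimator for a single functional, including its min–max aggregation, follows Juditsky and Nemirovski [15, 16]. Bartl and Mendelson [17] combine optimal scalar estimators by generic chaining when the data are directly observed.

We join these two ideas for hidden labels. The Bernoulli theorem [18] lets us do so under the Rademacher assumption alone. A coding construction then shows that the resulting bound is sharp.

## 3 THE PROPOSED METHOD

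We first describe annotation models, then build the estimator, and finally state its guarantees. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We adopt the usual measurability conventions for suprema and selections.

### 3.1 Problem Formulation

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal Y'=\mathcal Y\cup\{\mathrm{ac}\}$. The triples $(x_i,y_i,S_i)$, $i\le n$, are i.i.d. from $P_{\rm kc}$. The label $y_i\in\mathcal Y$ is hidden, and $S_i\subseteq\mathcal Y$ need not contain it. Independently, we observe $m$ i.i.d. instances from

$$P_{\rm te}=\theta P_{\rm kc}+(1-\theta)P_{\rm ac}.$$

As in the theorem of [1], $\theta\in(0,1]$ is known.

Let $\mathcal F$ be a class of score functions $f:\mathcal X\to\mathbb R^{k+1}$, and let $\ell(z)=(\ell_y(z))_{y\in\mathcal Y'}$ be the loss vector of a score $z$. The risk, assumed finite on $\mathcal F$, is

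$$R(f)=\theta\,\mathbb E_{\rm kc}\,\ell_y(f(x))+(1-\theta)\,\mathbb E_{\rm ac}\,\ell_{\rm ac}(f(x)),\qquad R^*=\inf_{f\in\mathcal F}R(f).$$

We do not assume that $\mathcal F$ is well specified. We write $p(x)$ for the law of $y$ given $x$ under $P_{\rm kc}$. Label laws are padded with a zero at $\mathrm{ac}$, and $v(S)=\sum_{y\in S}v_y$ for a vector $v$.

A *mechanism* $M$ is a conditional law of $S$ given $y$. With a label law $p$, it gives a joint law $p\otimes M$ and a law $pM$ of $S$. It is *proper* if $M(S\mid y)=q(S)\mathbf 1[y\in S]$ for some $q$. Under proper mechanisms, $R$ equals the confidence-weighted risk of [1].

**Definition 1 (Generation model).** A *local model* is a nonempty closed set $\mathcal J$ of laws of $(y,S)$. A *generation model* is a finite set $\mathcal G$ of maps from $\mathcal X$ to local models. The distribution $P_{\rm kc}$ *obeys* $\mathcal G$ if, for some $G^*\in\mathcal G$, the law of $(y,S)$ given $x$ lies in $G^*(x)$ for every $x$.

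The learner knows $\mathcal G$ but not $G^*$. Within $G^*(x)$, the law may depend on $x$ arbitrarily. For example, a known mechanism $M$ with an unrestricted posterior is the single local model $\mathcal J_M=\{p\otimes M: p\text{ arbitrary}\}$.

Fix a norm on $\mathbb R^{k+1}$ with $\|v\|\ge\|v\|_\infty$ and $\|e_y\|=1$ for all basis vectors. Its dual satisfies $\|\cdot\|_*\le\|\cdot\|_1$. The setting of [1] corresponds to the maximum norm, which is our default. Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and let $J^Y,J^S$ be the marginals of a law $J$.

**Definition 2 (Ambiguity modulus).** For a collection $\mathfrak J$ of local models and $t>0$, put

$$
\omega_{\mathfrak J}(t)=\sup\Big\{\|J^Y-J'^Y\|_*\min\Big(1,\frac{t}{H(J^S,J'^S)}\Big):\ J,J'\in\bigcup_{\mathcal J\in\mathfrak J}\operatorname{conv}\mathcal J\Big\},
$$

with $t/0=\infty$. For a generation model, put $\omega_{\mathcal G}=\sup_x\omega_{\{G(x):G\in\mathcal G\}}$. We write $\omega_{\mathcal J}$ for $\omega_{\{\mathcal J\}}$ and $\omega_M$ for $\omega_{\mathcal J_M}$.

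The modulus measures how far the label law can move while the candidate sets change little. It is nondecreasing and constant for $t\ge\sqrt2$, and $\omega(t)/t$ is nonincreasing.

Let $\mathfrak R_N(\mathcal F_y)=\mathbb E_x\mathbb E_\sigma\sup_f\frac1N\sum_{i\le N}\sigma_if_y(x_i)$, where the $\sigma_i$ are independent uniform signs. We use the following conditions, the last two under both $P_{\rm kc}$ and $P_{\rm te}$.

- **(A1)** $\|\ell(z)-\ell(z')\|\le\rho\|z-z'\|_2$ for all $z,z'$.
- **(A2)** $\mathfrak R_N(\mathcal F_y)\le C_{\mathcal F}/\sqrt N$ for all $N$ and all $y\in\mathcal Y'$.
- **(A3)** $\mathbb E\|\ell(f(x))-\ell(f'(x))\|^2\le B^2$ for all $f,f'\in\mathcal F$, where $B>0$.

The first two are the assumptions of [1]. The third only fixes a scale: by Lemma 1 it always holds with $B_0=\rho C_{\mathcal F}\sqrt{8(k+1)}$. For the maximum norm and a loss in $[0,C_{\mathcal L}]$, it also holds with $B=C_{\mathcal L}$. Finally, set

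$$
\kappa=\frac{k\rho C_{\mathcal F}}B,\qquad L=\log\frac{20}\delta,\qquad t_n=\sqrt{\frac{\kappa^2+L+\log|\mathcal G|}n},\qquad t_m=\sqrt{\frac{\kappa^2+L}m}.
$$

### 3.2 Chained Risk Estimator

Fix $f_0\in\mathcal F$ and let $\bar\ell_f(x)=\ell(f(x))-\ell(f_0(x))$. Then

$$R(f)-R(f_0)=\theta Q(f)+\big\{U_{\rm te}(f)-\theta U_{\rm kc}(f)\big\},\tag{2}$$

where $Q(f)=\mathbb E_{\rm kc}\langle p(x),\bar\ell_f(x)\rangle$ and $U_\bullet(f)=\mathbb E_\bullet\langle e_{\rm ac},\bar\ell_f(x)\rangle$. Both $|Q|$ and $|U_{\rm kc}|$ are at most $B$. The term in braces equals $(1-\theta)U_{\rm ac}(f)$. By Cauchy–Schwarz and $(1-\theta)P_{\rm ac}\le P_{\rm te}$, its absolute value is at most $B\sqrt{1-\theta}$. We estimate (2) in four steps, writing $\omega=\omega_{\mathcal G}$.

**Step 1: truncate.** Let $\phi_x(z)$ be $\ell(z)-\ell(f_0(x))$, shrunk radially to norm at most $K$. Take $K=B/t_n$ on the training sample and $K=B/t_m$ on the unlabeled sample. Radial shrinking is 2-Lipschitz in any norm, so $\phi_x$ is $2\rho$-Lipschitz. Let $\widehat U_{\rm kc}(f)$ and $\widehat U_{\rm te}(f)$ be the two sample means of $\langle e_{\rm ac},\phi_x(f(x))\rangle$.

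**Step 2: build chains.** For $I\subseteq\{1,\dots,n\}$, let

$$\mathsf b(I)=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i\in I,\,y\in\mathcal Y'}\sigma_{iy}f_y(x_i).$$

Choose a largest $I$ with $\mathsf b(I)\le4(k+1)C_{\mathcal F}\sqrt n$.

The Bednorz–Latała theorem [18] and the majorizing measure theorem [19] together state the following. Let $T$ be a subset of a Euclidean space with $\mathsf b=\mathbb E\sup_{u\in T}\langle\sigma,u\rangle<\infty$. There are sets $\mathcal A_s$ with $|\mathcal A_s|\le2^{2^s}$ such that every element of $T$ has a decomposition $w+z$ and points $z^s\in\mathcal A_s$ satisfying

$$\|w\|_1+\sum_{s\ge0}2^{s/2}\|z-z^s\|_2\lesssim\mathsf b.\tag{3}$$

Apply this to $T=\{(f(x_i))_{i\in I}:f\in\mathcal F\}$, and write $\phi(z)=(\phi_{x_i}(z_i))_{i\in I}$. Put $\tau_s=\sqrt{2^s/n}$. Let $s_0$ be the first level with $\tau_s\ge t_n$, and let $s_1$ be the first level $s\ge s_0$ with $\tau_s\ge1$. The *links* of $f$ are the arrays

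$$v^{s_0}=\phi(z^{s_0}),\qquad v^s=\phi(z^s)-\phi(z^{s-1})\quad(s_0<s\le s_1).$$

They depend on the instances only.

**Step 3: estimate one link.** For an array $v=(v_i)_{i\in I}$, define

$$\mu(v)=\frac1n\sum_{i\in I}\langle p(x_i),v_i\rangle,\qquad |v|_n^2=\frac1n\sum_{i\in I}\|v_i\|^2.$$

Fix $t>0$. If $\omega(t)|v|_n=0$, then $\mathcal G$ determines $\mu(v)$, and we take this value as $\widehat\mu(v,t)$. Otherwise put

$$\lambda=\frac{t^2}{\omega(t)|v|_n},\qquad c_i=\frac{t^2}2\Big(1+\frac{\|v_i\|^2}{|v|_n^2}\Big).$$

For each pair $G,G'\in\mathcal G$, choose real functions $g_i$ of $S$ such that

$$
\begin{aligned}
\log\mathbb E_J\,e^{g_i(S)}&\le\lambda\langle J^Y,v_i\rangle+c_i&&\text{for all }J\in G(x_i),\\
\log\mathbb E_{J'}\,e^{-g_i(S)}&\le-\lambda\langle J'^Y,v_i\rangle+c_i&&\text{for all }J'\in G'(x_i).
\end{aligned}\tag{4}
$$

Lemma 4 shows that they exist. Set

$$\widehat\mu_{G,G'}=\frac1{\lambda n}\sum_{i\in I}g_i(S_i),\qquad\widehat\mu(v,t)=\min_G\max_{G'}\widehat\mu_{G,G'}.$$

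**Step 4: assemble.** Let $\widehat Q(f)=\sum_{s=s_0}^{s_1}\widehat\mu(v^s,\tau_s)$. With $[\,\cdot\,]_a$ denoting clipping to $[-a,a]$, our estimator of (2) is

$$\widehat R(f)=\theta\big[\widehat Q(f)\big]_B+\Big[\widehat U_{\rm te}(f)-\theta\big[\widehat U_{\rm kc}(f)\big]_B\Big]_{B\sqrt{1-\theta}}.$$

### 3.3 Theoretical Analysis

**Theorem 1 (Upper bound).** *Assume (A1)–(A3), and let $P_{\rm kc}$ obey $\mathcal G$. For $\delta\in(0,1)$, put*

$$\mathcal E=B\Big(\theta\,\omega_{\mathcal G}(t_n)+\theta\min\{1,t_n\}+\min\{\sqrt{1-\theta},\,t_m\}\Big).$$

*With probability at least $1-\delta$, we have $\sup_{f\in\mathcal F}|\widehat R(f)-R(f)+R(f_0)|\lesssim\mathcal E$. On this event, any $\widehat f\in\mathcal F$ that minimizes $\widehat R$ to within $\mathcal E$ satisfies*

$$R(\widehat f)-R^*\lesssim\mathcal E.$$

**Theorem 2 (Lower bound).** *Fix any nonempty collection $\mathfrak J$ of local models, any $n,m,\theta,\rho,C_{\mathcal F}$, any $0<B\le B_0$, and any $\delta\le1/16$. There exist an instance space, a class $\mathcal F$, a nonnegative loss, and a generation model $\mathcal G$ with values in $\mathfrak J$ and $\log|\mathcal G|\le10\kappa^2$, with the following property. For every possibly randomized learner with output in $\mathcal F$, there are distributions that obey $\mathcal G$ and satisfy (A1)–(A3), under which*

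$$R(\widehat f)-R^*\gtrsim B\Big(\theta\,\omega_{\mathfrak J}(t_n)+\theta\min\{\sqrt{1-\theta},\,t_n\}+\min\{\sqrt{1-\theta},\,t_m\}\Big)$$

*with probability greater than $\delta$. If $\mathfrak J$ has one element, then $|\mathcal G|=1$, and the first term is already forced by a loss with values in $[0,B]$.*

The proofs are in Appendices A and B. The two bounds differ only in the middle term, and they match up to a universal constant in either of two cases:

- $t_n\le\sqrt{1-\theta}$.
- $\mathfrak J$ allows two different deterministic labels, since then $\omega_{\mathfrak J}(t)\gtrsim\min\{1,t\}$.

The second case includes every model that leaves the posterior unrestricted. Optimality is meant in the worst case over losses, classes and generation models with the stated parameters. We do not claim an optimal dependence on $\log|\mathcal G|$ when it is much larger than $\kappa^2+L$.

### 3.4 Infinite and Misspecified Generation Models

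**Proposition 1.** *Enlarge each $G(x)$ to the set of laws within Hellinger distance $\eta$ of $\operatorname{conv}G(x)$. The enlarged model has modulus at most $\omega_{\mathcal G}(t+2\eta)+4\eta$.*

Thus the model need only be approximately correct, and an infinite family may be replaced by a finite $\eta$-cover. If the covering numbers are $\eta^{-O(d)}$, then taking $\eta=n^{-1/2}$ costs $\log|\mathcal G|=O(d\log n)$.

## 4 CASE STUDIES

Table 1 lists rates obtained from Theorems 1 and 2 and the propositions below. All propositions are proved in Appendix C.

**Table 1.** Minimax estimation error for $\rho=C_{\mathcal F}=B=1$, $\theta=1/2$ and $\delta=1/16$. Each entry is capped at 1 and is exact up to universal constants.

| What the learner knows | Error |
|---|---|
| True confidences | $k/\sqrt n+k/\sqrt m$ |
| Uniform generation, no confidences | $k^{3/2}/\sqrt n+k/\sqrt m$ |
| Noisy sets, with rates given by one of at most $e^{10k^2}$ functions of $x$ | $k^2/\sqrt n+k/\sqrt m$ |
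| Noisy sets, with rates given by an arbitrary function of $x$ | $1$ |

### 4.1 Impact of the Confidences

Suppose that $p(x)$ is given. Let $G(x)$ consist of all laws with label marginal $p(x)$, and let $\mathcal G=\{G\}$. Then $\omega_{\mathcal G}=0$, so Theorem 1 gives (1), up to a constant, with $C_{\mathcal L}$ replaced by $\min\{C_{\mathcal L},B_0\}$. The bound remains finite for unbounded losses.

The next result treats inexact confidences.

**Proposition 2.** *Let $\tilde p$ be a label law, $\tilde M$ a proper mechanism with weights $\tilde q$, $a\ge0$ and $0\le b\le1/2$. Let $\mathcal J$ consist of all $p\otimes M$ such that $H(p,\tilde p)\le a$ and $M$ is proper with $|q-\tilde q|\le b\tilde q$. Then*

$$\omega_{\mathcal J}(t)\lesssim\min\{a,\ \omega_{\tilde M}(t+ab)\}.$$

Both the reference pair and the errors may depend on $x$. In particular, errors with $ab\le t_n$ cost only a constant factor relative to the bound for a known mechanism. Product errors of this kind are known as double robustness in the missing-data literature [23].

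### 4.2 Uniform Generation without Confidences

The uniform mechanism of [1, 4] has $q(S)=1/(2^{k-1}-1)$ for $S\ne\varnothing,\mathcal Y$. Besides the maximum norm, consider $\|v\|_\diamond=\min_c(|c|+\|v-c\mathbf 1\|_2)$.

**Proposition 3.** *For uniform generation, $\omega_M(t)\asymp\min\{1,\sqrt k\,t\}$ under the maximum norm, and $\omega_M(t)\lesssim t$ under $\|\cdot\|_\diamond$.*

By the last sentence of Theorem 2, no learner without confidences attains (1) for all bounded Lipschitz losses. A factor $\sqrt k$ is necessary.

Cross-entropy avoids this factor. As a function of the logits it is $\ell(z)=\log(\sum_ye^{z_y})\mathbf 1-z$, so (A1) holds under $\|\cdot\|_\diamond$ with $\rho=2$. Taking $B=B_0$ gives

$$R(\widehat f)-R^*\lesssim C_{\mathcal F}\big(k+\sqrt{kL}\big)\Big(\frac\theta{\sqrt n}+\frac1{\sqrt m}\Big).$$

This covers the loss and the synthetic generation process used in [1], with no confidences and no bound on the loss.

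### 4.3 Noisy Candidate Sets with Unknown Rates

Let $M^{u,r}$ include labels in $S$ independently: the true label with probability $u$, and each other label with probability $r$. Let $\mathfrak N=\{\mathcal J_{M^{u,r}}:u-r\ge1/4\}$. Any finite class of functions $x\mapsto(u(x),r(x))$ with $u-r\ge1/4$ defines a generation model with values in $\mathfrak N$.

**Proposition 4.** *Under the maximum norm:*

1. *$\omega_{\mathfrak N}(t)\asymp\min\{1,kt\}$.*
2. *Each single member of $\mathfrak N$ has modulus $\lesssim\sqrt k\,t$.*
3. *The union of the members of $\mathfrak N$, taken as one local model, has modulus at least $2/3$ for every $t$.*

Hence learning at rate $n^{-1/2}$ is possible with unknown instance-dependent noise rates, without anchor points or any assumption on the posterior. For $t\le1/k$, not knowing the rates increases the modulus by a factor of order at least $\sqrt k$. Some restriction on how the rates depend on $x$ is necessary.

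### 4.4 The Role of Unbiased Estimators

**Proposition 5.** *For a single local model $\mathcal J$, exactly one of the following holds.*

1. *Some $\widehat e:2^{\mathcal Y}\to\mathbb R^{k+1}$ has $\mathbb E_J\widehat e(S)=J^Y$ for all $J\in\mathcal J$, and $\omega_{\mathcal J}(t)\le2t\max_S\|\widehat e(S)\|_*$.*
2. *$\inf_{t>0}\omega_{\mathcal J}(t)>0$.*

In the first case, $\langle\widehat e(S),\ell(f(x))\rangle$ is an unbiased PLL loss. So for one local model, the minimax error tends to zero exactly when such an unbiased loss exists. With several local models this is no longer true. By Proposition 4, no single $\widehat e$ works for all of $\mathfrak N$, yet Theorem 1 gives consistency.

## 5 CONCLUSION

We extended the estimation error bound for PLLAC to instance-dependent and noisy annotation, unbounded losses, and inexact or absent confidences. One modulus determines the statistical cost of the annotation process, and we computed it sharply in several models. Our estimator is a statistical construction, and we make no claim that it is efficiently computable. Efficient versions, and the optimal dependence on generation models much richer than the classifier, remain open.

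## A PROOF FOR THEOREM 1

Besides (3), we use three published inequalities.

- **Contraction [20].** If each $h_i$ is $\rho$-Lipschitz for $\|\cdot\|_2$, then $\mathbb E_\sigma\sup_f\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\rho\,\mathbb E_\sigma\sup_f\sum_{i,y}\sigma_{iy}f_y(x_i)$.
- **Concentration [21].** Let $Z=\sup_h(\frac1N\sum_ih(x_i)-\mathbb Eh)$ over functions with $|h|\le K$ and $\mathbb Eh^2\le B^2$. With probability at least $1-e^{-L}$, $Z\lesssim\mathbb EZ+B\sqrt{L/N}+KL/N$.
- **Control by two points [22, Section 3.1].** For a set $\mathcal D$ in a product probability space, let $V(x)=\min_{x',x''\in\mathcal D}\#\{i:x_i\notin\{x_i',x_i''\}\}$. Then $\mathbb E\,2^V\le\mathbb P(\mathcal D)^{-2}$.

**Lemma 1.** *(A1) and (A2) imply (A3) with $B=B_0$.*

*Proof.* Let $h=f_y-f_y'$. Restricting the supremum to $\{f,f'\}$ and applying Khintchine's inequality gives

$$C_{\mathcal F}\ge\frac1{2\sqrt N}\,\mathbb E\Big|\sum_i\sigma_ih(x_i)\Big|\ge\frac1{\sqrt8}\,\mathbb E\Big(\frac1N\sum_ih(x_i)^2\Big)^{1/2}.$$

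The strong law and Fatou's lemma yield $\mathbb Eh^2\le8C_{\mathcal F}^2$. Sum over $y$ and use (A1). ∎

**Lemma 2.** *Consider either sample, of size $N\in\{n,m\}$, with its own $t_N$ and $K=B/t_N$. Let $\pi$ be a fixed map from $\mathcal X$ to laws on $\mathcal Y'$. With probability at least $1-3e^{-L}$, all $f\in\mathcal F$ satisfy*

$$\Big|\frac1N\sum_i\langle\pi(x_i),\phi_{x_i}(f(x_i))\rangle-\mathbb E\langle\pi,\bar\ell_f\rangle\Big|\lesssim Bt_N,\qquad\frac1N\sum_i\|\phi_{x_i}(f(x_i))\|^2\lesssim B^2.$$

*Proof.* Consider the three classes $\pm\langle\pi,\phi(f)\rangle$ and $\|\phi(f)\|^2/K$. Their members are bounded by $K$, have second moment at most $B^2$, and are $4\rho$-Lipschitz in $f(x)$. Symmetrization, contraction and concentration bound each upper deviation by a constant times

$$k\rho C_{\mathcal F}/\sqrt N+B\sqrt{L/N}+KL/N\lesssim Bt_N.$$

The truncation bias is at most $\mathbb E\|\bar\ell_f\|^2/K\le Bt_N$, which gives the first claim. Multiplying the third deviation by $K$ gives the second. ∎

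**Lemma 3.** *With probability at least $1-4e^{-L}$, $n-|I|\le2L$.*

*Proof.* The function $\mathsf b$ is nonnegative, subadditive, and monotone by Jensen's inequality. Let $\mathcal D$ be the set of instance samples with $\mathsf b(\{1,\dots,n\})\le2(k+1)C_{\mathcal F}\sqrt n$. By (A2) and Markov's inequality, $\mathbb P(\mathcal D)\ge1/2$. Hence $\mathbb P(V>2L)\le4e^{-L}$.

If $V\le2L$, all but $2L$ indices can be split into two sets, on each of which the sample agrees with a member of $\mathcal D$. Their union is admissible in Step 2. ∎

**Lemma 4.** *The functions in (4) exist. Conditionally on the instances, for each fixed array $v$ and each $t>0$,*

$$\mathbb P\big(|\widehat\mu(v,t)-\mu(v)|>10\,\omega(t)|v|_n\big)\le2|\mathcal G|e^{-9nt^2}.$$

*Proof.* We may assume $\omega(t)|v|_n>0$. For $(J,J')\in\operatorname{conv}G(x_i)\times\operatorname{conv}G'(x_i)$, put

$$\Phi(g;J,J')=\big\{\log\mathbb E_Je^{g}-\lambda\langle J^Y,v_i\rangle\big\}+\big\{\log\mathbb E_{J'}e^{-g}+\lambda\langle J'^Y,v_i\rangle\big\}.$$

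This function is continuous, convex in $g$, and concave on the compact convex set of pairs. Sion's minimax theorem gives $\inf_g\max_{J,J'}\Phi=\sup_{J,J'}\inf_g\Phi$.

Fix a pair, and let $h=H(J^S,J'^S)$ and $\alpha=\|v_i\|/|v|_n$. Take $g=\frac12\log\frac{J'^S+\epsilon}{J^S+\epsilon}$ and let $\epsilon\downarrow0$. The sum of the two logarithms tends to $2\log(1-h^2/2)\le-h^2$. Definition 2 gives $\|J^Y-J'^Y\|_*\le\omega(t)(1+h/t)$. Therefore

$$\inf_g\Phi\le t^2\alpha(1+h/t)-h^2\le t^2(\alpha+\alpha^2/4)<2c_i.$$

So some $g_i$ has $\max\Phi\le2c_i$. This maximum is the sum of the maxima of the two braces. Adding a constant to $g_i$ makes those maxima equal, which proves (4).

By independence and $\sum_ic_i\le nt^2$, for all $G,G'$,

$$\mathbb E\,e^{\lambda n(\widehat\mu_{G^*,G'}-\mu(v))}\le e^{nt^2},\qquad\mathbb E\,e^{\lambda n(\mu(v)-\widehat\mu_{G,G^*})}\le e^{nt^2}.$$

By Markov's inequality, each of these $2|\mathcal G|$ differences exceeds $10t^2/\lambda=10\,\omega(t)|v|_n$ with probability at most $e^{-9nt^2}$. The claim follows from

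$$\min_G\widehat\mu_{G,G^*}\le\widehat\mu(v,t)\le\max_{G'}\widehat\mu_{G^*,G'}.\qquad∎$$

**Lemma 5.** *With probability at least $1-8e^{-L}$, $\sup_f|\widehat Q(f)-Q(f)|\lesssim B(\omega(t_n)+t_n)$.*

*Proof.* Condition on instances satisfying Lemma 2, with $\pi=p$, and Lemma 3. The choice of $I$ gives

$$\rho\,\mathsf b(I)/n\lesssim Bt_n.\tag{5}$$

There are at most $2^{2^{s+1}}$ links at level $s\ge s_0$, and $2^s\ge L+\log|\mathcal G|$. Lemma 4 therefore holds for all links at once, except with probability $\sum_{s\ge s_0}2e^{-6\cdot2^s}\le e^{-L}$. Since $\mu$ is linear and $\omega(t)/t$ is nonincreasing, every $f$ then satisfies

$$|\widehat Q(f)-\mu(\phi(z^{s_1}))|\le10\,\frac{\omega(t_n)}{t_n}\sum_{s=s_0}^{s_1}\tau_s|v^s|_n.\tag{6}$$

We first bound the initial link. Identify $f$ with its array $w+z$. Lemma 2 gives $|\phi(f)|_n\lesssim B$. By (3) and (5),

$$|\phi(f)-\phi(z)|_n^2\le\frac{2K\cdot2\rho\|w\|_1}n\lesssim B^2,\qquad|\phi(z)-\phi(z^{s_0})|_n\lesssim\frac{\rho\,\mathsf b(I)}{2^{s_0/2}\sqrt n}\lesssim B.$$

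Also $\tau_{s_0}\le\sqrt2\,t_n$, because $nt_n^2\ge1$. Thus $\tau_{s_0}|v^{s_0}|_n\lesssim Bt_n$. For the other links,

$$\sum_{s>s_0}\tau_s|v^s|_n\le\frac{2\rho}n\sum_{s\ge1}2^{s/2}\|z^s-z^{s-1}\|_2\lesssim Bt_n.$$

So (6) is $\lesssim B\omega(t_n)$.

Since $2^{s_1}\ge n$, the remainder of the chain satisfies

$$|\mu(\phi(f))-\mu(\phi(z^{s_1}))|\le\frac{2\rho}n\big(\|w\|_1+\sqrt n\,\|z-z^{s_1}\|_2\big)\lesssim Bt_n.$$

Restoring the indices outside $I$ changes $\mu(\phi(f))$ by at most $2LK/n\le2Bt_n$. By Lemma 2, the resulting mean differs from $Q(f)$ by $\lesssim Bt_n$. ∎

We now combine the lemmas. Apply Lemma 2 with $\pi=e_{\rm ac}$ to both samples. Together with Lemma 5, the total failure probability is at most $14e^{-L}\le\delta$.

Clipping to an interval that contains the target does not increase the error, and it bounds the error by the length of the interval. The two terms of $\widehat R$ therefore have errors at most a constant times

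$$\theta B\big(\omega(t_n)+\min\{1,t_n\}\big)\qquad\text{and}\qquad B\min\big\{\sqrt{1-\theta},\ t_m+\theta\min\{1,t_n\}\big\}.$$

Their sum is $\lesssim\mathcal E$. Finally, $R(\widehat f)-R^*$ is at most $\mathcal E$ plus twice the uniform error. ∎

## B PROOF FOR THEOREM 2

Here and in Appendix C we use $\chi(P,P')^2=\sum(P-P')^2/(P+P')$, with $0/0=0$. A termwise comparison and Cauchy–Schwarz give

$$H\le\chi\le\sqrt2H,\qquad|\mathbb E_Pg-\mathbb E_{P'}g|\le\chi(P,P')\sqrt{\mathbb E_Pg^2+\mathbb E_{P'}g^2}.\tag{7}$$

It suffices to construct one problem for each of the three terms and then choose the largest. Set

$$k'=\lfloor(k+1)/2\rfloor,\qquad d_1=\lceil\kappa^2/k\rceil,\qquad d_2=\max\{1,\lfloor k'/6\rfloor\},\qquad D=d_1d_2.$$

The condition $B\le B_0$ gives $\kappa^2/k\ge1/12$. Hence $d_1\le13\kappa^2/k$ and $\kappa^2/24\le D\le13\kappa^2$. The instance space consists of a point $x_0$ and $2D$ *active* points $(i,j,s)$, with $i\le d_1$, $j\le d_2$ and $s=\pm1$.

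**Lemma 6.** *Let $0<\gamma\le1$, $A=B/(15\sqrt\gamma)$ and $\|v\|\le1$. There are a class $\{f_\xi:\xi\in\{\pm1\}^{d_1\times d_2}\}$ and a loss with values in $[0,2A]$ such that $f_\xi(x_0)=0$ and*

$$\ell(f_\xi(i,j,s))=A(\mathbf 1-s\,\xi_{ij}v).$$

*Conditions (A1)–(A3) hold whenever the active points have mass at most $2\gamma$ under both instance laws.*

*Proof.* The cube $\{\pm1\}^{k'}$ contains $2^{d_2}$ words at pairwise Hamming distance at least $k'/4$. Indeed, greedy packing and Hoeffding's inequality give at least $e^{k'/8}\ge2^{k'/6}$ words, and two antipodal words suffice when $d_2=1$. Let $E$ and $E'$ be injections into this code from $\{\pm1\}^{d_2}$ and from the $2d_2$ pairs $(j,s)$, respectively. Put

$$f_\xi(i,j,s)=\alpha\big(E(\xi_{i\cdot}),E'(j,s)\big),\qquad\alpha=C_{\mathcal F}/\sqrt{2\gamma d_1},$$

padded with a zero if necessary.

The score vector determines $s\xi_{ij}$. Distinct score vectors are at distance at least $\alpha\sqrt{k'}\ge B/(\rho\sqrt{52\gamma})\ge2A/\rho$. So the map from scores to $s\xi_{ij}$ is $(\rho/A)$-Lipschitz. It extends with the same constant to $\psi:\mathbb R^{k+1}\to[-1,1]$. The loss $\ell=A(\mathbf 1-\psi v)$ satisfies (A1), and (A3) follows from $2\gamma(2A)^2\le B^2$.

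On active points, each of the first $k'$ scores equals $\pm\alpha$ and depends on the instance only through $i$. Let $N_i$ count the sampled active points with first index $i$. The Rademacher complexity of such a score is at most

$$\frac\alpha N\sum_i\mathbb E\sqrt{N_i}\le\alpha\sqrt{2\gamma d_1/N}=C_{\mathcal F}/\sqrt N.$$

The other scores do not depend on $\xi$ and have complexity zero. ∎

Let $\mathsf d(\xi,\zeta)$ be the fraction of entries in which $\xi$ and $\zeta$ differ. For now, we allow conditional laws in the convex hulls of the local models.

**Lemma 7.** *Fix $0<t\le1$. For each of the three functions*

$$\Gamma(t)=\theta B\omega_{\mathfrak J}(t),\qquad\theta B\min\{\sqrt{1-\theta},t\},\qquad B\min\{\sqrt{1-\theta},t\},$$

*there is a family of distributions indexed by $\zeta\in\{\pm1\}^{d_1\times d_2}$ with $R(f_\xi)-R^*\gtrsim\Gamma(t)\,\mathsf d(\xi,\zeta)$. Only one sample depends on $\zeta$: the training sample in the first two cases, and the unlabeled sample in the third. The laws of one observation from that sample satisfy $H^2\le t^2\mathsf d(\zeta,\zeta')$.*

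*Proof.* We may assume $\Gamma(t)>0$. For $|\beta|\le1$, let $\nu^\zeta_\beta$ give mass $(1+\beta s\zeta_{ij})/(2D)$ to $(i,j,s)$. Then

$$H^2(\nu_\beta^\zeta,\nu_\beta^{\zeta'})\le2\beta^2\mathsf d(\zeta,\zeta'),\qquad\mathbb E_{\nu_\beta^\zeta}[s\xi_{ij}]=\beta(1-2\mathsf d(\xi,\zeta)).$$

*First function.* Choose $J\in\operatorname{conv}\mathcal J$ and $J'\in\operatorname{conv}\mathcal J'$ attaining at least half of $\omega_{\mathfrak J}(t)$. Let $w=\|J^Y-J'^Y\|_*$, $h=H(J^S,J'^S)$ and $\sqrt\gamma=\min\{1,t/h\}$. Choose $\|v\|=1$ with $\langle J^Y-J'^Y,v\rangle=w$.

Give both $P_{\rm kc}$ and $P_{\rm ac}$ the instance law $\gamma\nu_0+(1-\gamma)\delta_{x_0}$. Use the conditional law $J'$ at active points with $s\ne\zeta_{ij}$, and $J$ elsewhere. The corresponding assignments of $\mathcal J,\mathcal J'$ form $\mathcal G$, with $\log|\mathcal G|\le D\log2\le10\kappa^2$.

One training observation has $H^2=\gamma h^2\mathsf d(\zeta,\zeta')$. The augmented-class risk does not depend on $\xi$. The excess risk is $\theta A\gamma w\,\mathsf d(\xi,\zeta)$, and $A\gamma w\ge B\omega_{\mathfrak J}(t)/30$.

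If $\mathfrak J$ has one element, first replace $J,J'$ by $\frac12(J+J')\pm\frac\lambda2(J-J')$, where $\lambda=\min\{1,t/(\sqrt2h)\}$. This multiplies both $w$ and $\chi(J^S,J'^S)$ by $\lambda$. By (7), the new pair has $h\le t$ and $w\gtrsim\omega_{\mathfrak J}(t)$. Then $\gamma=1$, and the loss lies in $[0,B]$.

For the other two functions, use one fixed admissible conditional law everywhere. Set $\gamma=1-\theta$, $v=e_{\rm ac}$ and $\beta=\min\{1,t/\sqrt{2\gamma}\}$, so that $2\gamma\beta^2\le t^2$.

*Second function.* Give $P_{\rm kc}$ the instance law $\gamma\nu^\zeta_{-\beta}+(1-\gamma)\delta_{x_0}$, and let $P_{\rm ac}=\nu^\zeta_{\theta\beta}$. Then $P_{\rm te}$ does not depend on $\zeta$ and has active mass $(1+\theta)\gamma\le2\gamma$. The excess risk is $2\theta A\gamma\beta\,\mathsf d(\xi,\zeta)$.

*Third function.* Give $P_{\rm kc}$ the instance law $\delta_{x_0}$, and let $P_{\rm ac}=\nu_\beta^\zeta$. The excess risk is $2A\gamma\beta\,\mathsf d(\xi,\zeta)$.

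In both cases, $A\gamma\beta\gtrsim B\min\{\sqrt{1-\theta},t\}$. ∎

We now apply the methods of Assouad and Le Cam [24]. Let $N$ be the size of the informative sample, and let $f_{\widehat\xi}$ be the learner's output.

If $t^2=\min\{1,D/(4N)\}$, neighboring values of $\zeta$ give sample laws within total variation $1/2$. For uniform $\zeta$, each entry of $\widehat\xi$ is therefore wrong with probability at least $1/4$. It follows that $\mathbb P(\mathsf d(\widehat\xi,\zeta)\ge1/8)\ge1/8\ge2\delta$.

If $t^2=\min\{1,\log(1/\delta)/(8N)\}$, compare $\zeta=\mathbf 1$ with $\zeta=-\mathbf 1$. For one of them,

$$\mathbb P\big(\mathsf d(\widehat\xi,\zeta)\ge\tfrac12\big)\ge\tfrac14(1-t^2/2)^{2N}\ge\tfrac14\delta^{1/4}\ge2\delta.$$

The larger of these two values of $t$ is $\gtrsim\min\{1,t_N\}$. Each $\Gamma$ has the monotonicity properties listed after Definition 2, so $\Gamma(t)\gtrsim\Gamma(t_N)$.

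It remains to remove the convex hulls, which we do by the hidden-mixture device of [25]. Write $J$ and $J'$ as finite mixtures of members of $\mathcal J$ and $\mathcal J'$. Append to each instance a uniform index in $\{1,\dots,N_0\}$, ignored by $\mathcal F$ and $\mathcal G$. At each enlarged instance, independently draw one mixture component and fix it as the conditional law. Every realization obeys $\mathcal G$.

Averaged over these draws, the data have the law analyzed above, with independent indices appended, unless two training indices coincide. This has probability at most $n^2/N_0$. As $N_0\to\infty$, the risks of the finitely many $f_\xi$ converge in probability to their previous values. So for a large $N_0$, chosen independently of the learner, half of the previous lower bound holds with probability greater than $\delta$. It then holds for some realization. ∎

## C PROOFS FOR THE PROPOSITIONS

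**Proof of Proposition 1.** The enlarged sets are convex because $H^2$ is jointly convex. Take two laws in them whose $S$-marginals are at distance $h$, and replace each by a law within $\eta$ in the original hull. This changes the label distance by at most $4\eta$, since $\|\cdot\|_1\le2H$. The new $S$-marginals are within $h+2\eta$. The original label distance is therefore at most

$$4\eta+\omega_{\mathcal G}(t+2\eta)\max\Big\{1,\frac{h+2\eta}{t+2\eta}\Big\}\le\big(4\eta+\omega_{\mathcal G}(t+2\eta)\big)\max\{1,h/t\}.\qquad∎$$

**Proof of Proposition 2.** We first prove a quantitative form of the uniqueness result in [26]: for proper $M$ and $M'$,

$$\chi(pM,p'M)\le2\chi(pM,p'M').\tag{8}$$

Let $g(S)=\frac{p'(S)-p(S)}{p'(S)+p(S)}$, $V=\chi(pM,p'M)^2$ and $V'=\chi(pM',p'M')^2$. Under $pM$, the function $g$ has mean $-V/2$ and second moment at most $V$. Under $p'M'$, it has mean $V'/2$ and second moment at most $V'$. Thus (7) gives $\sqrt{V+V'}\le2\chi(pM,p'M')$, which proves (8).

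Write $J\in\operatorname{conv}\mathcal J$ as $\mathbb E[p\otimes M]$ for a random admissible pair. Let $\bar p=\mathbb Ep=J^Y$ and $\bar M=\mathbb EM$. The mechanism $\bar M$ is proper, with weights $\bar q\ge\tilde q/2$. Convexity gives $H(\bar p,\tilde p)\le a$, so $\omega_{\mathcal J}\le4a$. Moreover,

$$J^S(S)-\bar q(S)\bar p(S)=\mathbb E\big[(q(S)-\tilde q(S))(p(S)-\bar p(S))\big].$$

By Cauchy–Schwarz, the square of this expression is at most

$$2b^2\tilde q(S)^2\,\bar p(S)\;\mathbb E\,\frac{(p(S)-\bar p(S))^2}{p(S)+\bar p(S)}.$$

Divide by $\bar q(S)\bar p(S)$, sum over $S$, and use data processing. This gives

$$H^2(J^S,\bar p\bar M)\le4b^2\,\mathbb E\chi(p\tilde M,\bar p\tilde M)^2\le32a^2b^2.$$

Now take $J,J'\in\operatorname{conv}\mathcal J$ with $H(J^S,J'^S)=h$. Then $H(\bar p\bar M,\bar p'\bar M')\le h+12ab$. By (7), (8) and $\tilde q\le2\bar q$, we get $H(\bar p\tilde M,\bar p'\tilde M)\lesssim h+ab$. Hence $\|\bar p-\bar p'\|_*\lesssim\omega_{\tilde M}(t+ab)\max\{1,h/t\}$. ∎

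For the next two proofs, fix $\varepsilon\in\{0,\pm1\}^k$ with zero sum and at most one zero entry. Then $\|\varepsilon\|_1\ge2k/3$.

**Proof of Proposition 3.** The vector $v=p-p'$ has zero sum, so $\sum_Sv(S)^2=2^{k-2}\|v\|_2^2$. Therefore

$$\chi(pM,p'M)^2\ge\tfrac12\sum_Sq(S)v(S)^2\ge\|v\|_2^2/4.$$

Both upper bounds follow, because $\|v\|_1\le\min\{2,\sqrt k\|v\|_2\}$ and the dual $\diamond$-norm of $v$ is at most $\|v\|_2$.

For the lower bound, take $p,p'=(\mathbf 1\pm\varepsilon/2)/k$, so that $\|p-p'\|_1\ge2/3$. The average of $\varepsilon(S)^2$ over sets of size $j$ is $\frac{j(k-j)}{k(k-1)}\|\varepsilon\|_2^2\le j$. Thus

$$H^2(pM,p'M)\le\sum_Sq(S)\frac{\varepsilon(S)^2}{2k|S|}\le\frac1{2k}\sum_Sq(S)=\frac1k.\qquad∎$$

**Proof of Proposition 4.** *Upper bounds.* Let $P=pM^{u,r}$, $P'=p'M^{u',r'}$, $\Delta=u-r$, $\Delta'=u'-r'$ and $h=H(P,P')$. If $h>1/2$, then $\|p-p'\|_1\le4h$, so assume $h\le1/2$. Centering $g$ at the midpoint of its two means in (7) gives

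$$|\mathbb E_Pg-\mathbb E_{P'}g|\le2h\sqrt{\operatorname{Var}_Pg+\operatorname{Var}_{P'}g}.\tag{9}$$

Let $v$ be the sign vector of $p-p'$, shifted to have zero sum. Under $P$, the statistic $v(S)$ has mean $\Delta\langle p,v\rangle$ and variance $\lesssim k$, and likewise under $P'$. Since $\Delta\ge1/4$ and $\|v\|_\infty\le2$, (9) gives

$$\|p-p'\|_1\lesssim\sqrt k\,h+|\Delta-\Delta'|.$$

This proves part 2.

Under $P$, the size $|S|$ is a sum of $k$ independent Bernoulli variables, with mean $z=kr+\Delta$ and variance

$$V=z-z^2/k-(1-1/k)\Delta^2.$$

Define $z',V'$ likewise. Applying (9) to $|S|$ gives $|z-z'|\lesssim\sqrt k\,h$. The statistic $(|S|-z)^2$ therefore has second moment $\lesssim k^2$ under both laws, and its means are $V$ and $V'+(z-z')^2$. Hence $|V-V'|\lesssim kh$. The map $z\mapsto z-z^2/k$ is 1-Lipschitz on $[0,k]$ and $\Delta+\Delta'\ge1/2$, so $|\Delta-\Delta'|\lesssim kh$. This proves the upper bound in part 1.

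*Lower bound in part 1.* Take

$$(p,r,\Delta)=\Big(\frac{\mathbf 1+\varepsilon/2}k,\ \frac12,\ \frac38\Big),\qquad(p',r',\Delta')=\Big(\frac{\mathbf 1+3\varepsilon/4}k,\ \frac12+\frac1{8k},\ \frac14\Big).$$

Then $\|p-p'\|_1\ge1/6$, and $r+\Delta p_j=r'+\Delta'p_j'$ for every $j$.

Encode $S$ by the signs $\sigma_j=2\cdot\mathbf 1[j\in S]-1$. Relative to the uniform law on the cube, $P$ has density $1+2\Delta\sum_jp_j\sigma_j\ge1/4$. The density of $P'$ has the same Fourier coefficients in degrees 0 and 1. For a set $T$ of size $l\ge2$,

$$0\le\mathbb E_{P'}\prod_{j\in T}\sigma_j=(4k)^{-l}+\tfrac12(4k)^{1-l}p'(T)\le5l(4k)^{-l}.$$

Parseval's identity gives

$$H^2(P,P')\le4\sum_{l\ge2}\binom kl25l^2(4k)^{-2l}\lesssim k^{-2}.$$

Hence $\omega_{\mathfrak N}(t)\gtrsim\min\{1,kt\}$.

*Part 3.* Take $r=1/2$. With probability $2/3$ use label 1 and $\Delta=1/4$, and with probability $1/3$ use label 2 and $\Delta=1/2$. This mixture lies in the convex hull of the union, and its candidate set has density $1+(\sigma_1+\sigma_2)/3$. Exchanging labels 1 and 2 preserves this density and moves the label law by $2/3$ in $\ell_1$. ∎

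**Proof of Proposition 5.** If two laws in $\operatorname{conv}\mathcal J$ have the same $S$-marginal and different label marginals, the second alternative holds.

Otherwise, consider a nontrivial linear relation $\sum_lc_lJ_l^S=0$ with $J_l\in\mathcal J$. Its coefficients sum to zero. After normalization, its positive and negative parts are two laws in the hull with equal $S$-marginals. Hence $\sum_lc_lJ_l^Y=0$.

The map $J^S\mapsto J^Y$ therefore extends to a linear map, whose columns define $\widehat e$. Finally,

$$\|J^Y-J'^Y\|_*\le\max_S\|\widehat e(S)\|_*\,\|J^S-J'^S\|_1\le2\max_S\|\widehat e(S)\|_*\,H(J^S,J'^S),$$

which gives the first alternative. ∎
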